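\documentclass{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\E}{{\bf E}}

\begin{document}

\title{Non-Adaptive Randomized Group Testing\\ with Fewer Tests and Linear Decoding Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We consider non-adaptive randomized group testing with $n$ items, at most $d$ of them defective, when decoding must take time linear in the size of the test matrix. In the random incidence design (RID) model, Bshouty, Diab, Kawar and Shahla achieve this with $(ed-O(1))\ln n$ tests, and separate decoding of items achieves it with $(d/\ln^2 2+O(1))\ln n$ tests.

We give a linear time decoder for the RID model that beats both bounds for every fixed $d\ge2$. It needs at most $(d/\ln^22-1.63\sqrt d+O(1))\ln n$ tests, and for $d\le 6$ it attains the optimal rate of $d\log_2n$ tests.

We then keep the tests independent and identically distributed but change their distribution. For $d$ and $\log_2(1/\delta)$ up to $(\log_2 n)^{1/5}$, we find the defective items with probability $1-\delta$ from $\lceil\log_2{n\choose d}+\log_2(1/\delta)\rceil+1$ tests, in decoding time $n^{o(1)}$. For fixed $\delta$ this is optimal up to an additive constant, even among adaptive algorithms.
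\end{abstract}

\section{Introduction}
Group testing goes back to Dorfman~\cite{D43}, who proposed pooling blood samples so that one test could clear many recruits at once. The same question has since come up in quality control, DNA library screening, multiple-access communication and data streams. The survey~\cite{AJS} describes these applications.

The setting is as follows. There is a set $[n]$ of {\it items} and an unknown set $I\subseteq[n]$ of {\it defective items} with $|I|\le d$. A {\it test} is a set of items. It is {\it positive} if it meets $I$ and {\it negative} otherwise. A {\it non-adaptive} algorithm fixes its $m$ tests in advance, as the rows of an $m\times n$ zero-one {\it test matrix} $M$. A randomized algorithm has {\it error} $\delta$ if, for every fixed $I$, it outputs $I$ with probability at least $1-\delta$. {\it Linear time} means time $O(mn)$, with unit-cost arithmetic and random access to the algorithm's own random choices. We write $\log$ for $\log_2$.

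For small $d$, deterministic non-adaptive algorithms need $\Omega(d^2\log n/\log d)$ tests~\cite{DR82}, while randomized ones need only $O(d\log n)$. Once the random choices are fixed, $m$ answers allow at most $2^m$ outputs. So every algorithm, adaptive or not, obeys the {\it counting bound}
\begin{equation}\label{count}
m\ge \log{n\choose d}+\log(1-\delta).
\end{equation}
For fixed $d$ and $\delta$ this is $(d/\ln2)\ln n-O(1)$, where $1/\ln 2\approx1.443$. We ask how close a linear time algorithm can come to it.

In the {\it random incidence design} (RID), the entries of $M$ are independent, and each is $0$ with probability $p$. More generally, an algorithm is {\it strongly non-adaptive}~\cite{BDKS} if its rows are independent draws from one fixed distribution. Such tests can be prepared by separate laboratories that neither communicate nor share randomness.

Bshouty, Diab, Kawar and Shahla~\cite{BDKS} gave a linear time RID algorithm that, for fixed $d$ and $\delta$, uses
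\begin{equation}\label{old}
\frac{m}{\ln n}\longrightarrow\frac{1-1/d}{-\ln\left(1-\frac1d(1-\frac1d)^d\right)}=ed-\frac{e+1}{2}+O\left(\frac1d\right).
\end{equation}
Their matrix is {\it $(I,d)$-separable}: no other set of at most $d$ items gives the same answers as $I$. Bshouty, Haddad and Haddad-Zaknoon~\cite{BHH} proved that separability in the RID model requires a constant of at least $e(d-1)$.

Separability is more than a randomized algorithm needs. When $|I|<d$, some supersets of $I$ may fit the answers, but the fraction of negative answers reveals $|I|$. For known $|I|=d$, exhaustive search over all $d$-sets attains the constant $d/\ln2$ in the RID model~\cite{M78,S85}, in time about $n^d$. In linear time, the {\it separate decoding} of Malyutov and Mateev~\cite{MM80} (see also~\cite{SC18}) examines each column by itself. Its constant is $\sigma_d=d/\ln^22+O(1)$, where $1/\ln^22\approx2.081$~\cite{L14}. The smaller of $\sigma_d$ and (\ref{old}) is the best constant we know of for linear time decoding in the RID model.

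In this paper we give a linear time RID algorithm whose constant $c_d$ is smaller than both for every $d\ge 2$ (Theorems~\ref{Trid} and~\ref{Tconst}). We show that
$$c_d=\frac d{\ln2}\ \mbox{ for }d\le6,\qquad c_d\le\frac{d}{\ln^22}\cdot\frac1{1+\sqrt{2(1-\ln2)/d}}\ \mbox{ for }d\ge4.$$
The first value is optimal by (\ref{count}). The second saves $\Omega(\sqrt d)\ln n$ tests over separate decoding, though it does not change the limit of the constant divided by $d$. If separability is required, the same decoder works with any constant above $e(d-1)$ for $d\ge4$ (Theorem~\ref{Tsep}). This matches the lower bound of~\cite{BHH} and answers the tightness question in the first open problem of~\cite{BDKS} for these $d$.

We then close the gap to (\ref{count}) for every fixed $d$, and for slowly growing $d$, by changing the distribution of the rows. Theorem~\ref{Tadd} gives a strongly non-adaptive algorithm with
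$$m=\left\lceil\log{n\choose d}+\log\frac1\delta\right\rceil+1$$
tests and decoding time $n^{o(1)}$. For $\delta=1/2$, no algorithm of any kind can save more than three tests. We are not aware of an earlier linear time decoder, for any design, that comes within an additive constant of (\ref{count}) for every fixed $d$. Theorem~\ref{Tall} treats larger $d$, and gives a strongly non-adaptive algorithm with $(1+\epsilon)d\log n$ tests whenever $d/\delta=n^{o(1)}$.

Other efficient algorithms use designs whose rows are not independent and identically distributed. Designs with constant column weight reach $d\ln n/\ln^22$ tests~\cite{BHH}, as does the Kautz--Singleton design for a random $I$ in a range of growing $d$~\cite{TS26}. Price and Scarlett~\cite{PS20} and Cheraghchi and Nakos~\cite{CN20} decode $O(d\log n)$ tests in time $O(d\log n)$, and Wang, Gabrys and Guruswami~\cite{WGG} bring the constant of that scheme down to nearly $1/\ln^22$. For $d=n^\theta$ with fixed $0<\theta<1$, the spatially coupled design of Coja-Oghlan et al.~\cite{CGHL} is optimal up to a factor $1+o(1)$ and is decoded in time polynomial in $n$.

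We borrow several ideas. Likelihood thresholds are used as in~\cite{MM80,SC18}. Meerwald and Furon~\cite{MF12} examined growing tuples of suspects in a practical fingerprinting decoder, and our rule for forming tuples is the join step of Agrawal and Srikant~\cite{AS94}. Tests on prefixes of item names appear in~\cite{CN20,PS20}. Section~\ref{Sadd} adapts tree codes~\cite{W57}, and Section~\ref{Sall} adapts rate splitting for multiple-access channels~\cite{GRUW}.

Section~\ref{Spl} introduces the sets that our RID decoder keeps, and Section~\ref{Srid} gives the decoder. Sections~\ref{Sadd} and~\ref{Sall} give the two other algorithms. Section~\ref{Sopen} lists open problems, and the Appendix proves the entropy estimates.

\section{Plausible Sets}\label{Spl}
In this section $d\ge 2$ and $0<p<1$ are fixed, and $M$ is an RID matrix. We define a property that every subset of $I$ is likely to have, and that a set is unlikely to keep when a non-defective item is added.

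Let $H(z)=-z\ln z-(1-z)\ln(1-z)$. For $j\le k\le d$ put
$$h_{k,j}=p^jH(p^{k-j}),\qquad D_{k,j}=h_{k,j-1}-h_{k,j},\qquad D_j=D_{d,j}.$$
Here $D_1$ is the mutual information between a defective item's entry and the answer when $|I|=d$, so $\sigma_d=1/\max_pD_1$. We also need the increasing function
\begin{equation}\label{phi}
\phi_z(u)=e^{-u}\ln\frac1{1-ze^u}=\sum_{r\ge1}\frac{z^re^{(r-1)u}}r,\qquad 0\le u<\ln\frac1z.
\end{equation}
The following lemma is proved in the Appendix.

\begin{lemma}\label{Lent}
Let $\lambda=\ln(1/p)$ and $1\le k\le d$.
\begin{enumerate}
\item[(a)] For $1\le j\le k$, $D_{k,j}=\int_{(j-1)\lambda}^{j\lambda}\phi_{p^k}(u)\,du$. Hence $D_{k,j}$ is strictly increasing in $j$, and $D_{k,j}\ge D_j$.
\item[(b)] For $0\le j\le k$, $h_{k,j}\ge (k-j)H(p^d)/d$.
\item[(c)] If $p=2^{-1/d}$ and $0<j<d$, then $d\,h_{d,d-j}\ge(j+1/5)\ln2$.
\end{enumerate}
\end{lemma}

Let $k=|I|$, and let $N$ be the number of negative tests. For a set $A$ of $j\le k$ items, let $\ell(A)$ be the probability that the columns of $A$, together with $k-j$ fresh random columns, give the observed answers. If a negative test meets $A$ then $\ell(A)=0$. Otherwise
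$$\ell(A)=z^N(1-z)^{U},\qquad z=p^{k-j},$$
where $U$ is the number of positive tests that miss $A$, and $0^0=1$. Fix a small constant $\eta>0$. We call $A$ {\it plausible} if
$$|\ln\ell(A)+mh_{k,j}|\le\eta m.$$
Given $k$, this can be checked in time $O(dm)$. A set of size $k$ is plausible exactly when it gives the observed answers.

\begin{lemma}\label{Ltrue}
With probability $1-e^{-\Omega(m)}$, all subsets of $I$ are plausible, and $k$ is the integer in $[0,d]$ for which $p^k$ is closest to $N/m$.
\end{lemma}
\begin{proof}
Let $A\subseteq I$ have size $j<k$. Each row adds to $-\ln\ell(A)$ the value $-\ln z$ with probability $p^jz$, the value $-\ln(1-z)$ with probability $p^j(1-z)$, and $0$ otherwise. These terms are independent and bounded, with mean $h_{k,j}$. Apply Hoeffding's inequality to these at most $2^d$ sums and to $N$, which is binomial with mean $mp^k$. Finally, $I$ itself is always plausible.\qed
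\end{proof}

\begin{lemma}\label{Lfalse}
Let $|B|=j-1<k$ and $u\notin I\cup B$. Condition on all columns except that of $u$, and suppose $B$ is plausible. Then $B\cup\{u\}$ is plausible with probability at most $e^{-mD_j+2\eta m}$.
\end{lemma}
\begin{proof}
The column of $u$ is a fresh random column, so $\E[\ell(B\cup\{u\})]=\ell(B)\le e^{-mh_{k,j-1}+\eta m}$. Plausibility requires $\ell(B\cup\{u\})\ge e^{-mh_{k,j}-\eta m}$. Use Markov's inequality and $D_{k,j}\ge D_j$.\qed
\end{proof}

\section{A Linear Time Algorithm in the RID Model}\label{Srid}
In this section we build $I$ out of plausible sets, one item at a time. Since $D_j$ increases with $j$, each added item is easier to judge than the one before. The lists may therefore grow for a while, as long as they stay shorter than~$n$. Define
\begin{equation}\label{cd}
c_d(p)=\max\left\{\frac d{H(p^d)},\ \max_{1\le j<d}\frac j{(D_1+\cdots+D_j)+D_j}\right\},\qquad c_d=\inf_pc_d(p).
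\end{equation}

\begin{theorem}\label{Trid}
Fix $d\ge2$, $0<p<1$ and $c>c_d(p)$. There is a linear time algorithm that finds any set of at most $d$ defective items from $m=\lceil c\ln n\rceil$ RID tests, with error $n^{-\Omega(1)}$.
\end{theorem}

\subsection{The Algorithm}
The decoder is in Figure~\ref{Arid}. Its lists hold sequences of distinct items, and a sequence is called plausible if its set of items is.

\begin{figure}[h!]
\begin{center}
\fbox{\begin{minipage}{0.9\textwidth}
\underline{{\bf RID Decoder}}
\begin{enumerate}
\item Take the $k\in\{0,\ldots,d\}$ with $p^k$ closest to $N/m$. If $k=0$, output $\emptyset$ and halt.
\item $L_1\gets$ all plausible single items.
\item For $j=1,\ldots,k-1$: for all $(B,u),(B,v)\in L_j$ with $u\ne v$, examine the {\it candidate} $(B,u,v)$, and put it in $L_{j+1}$ if it is plausible.
\item Output the items of any sequence in $L_k$.
\end{enumerate}
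Give up if more than $n$ candidates are examined in step 3.
\end{minipage}}
\end{center}
\caption{Decoding an RID matrix with plausible sets.}\label{Arid}
\end{figure}

\noindent{\bf Proof of Theorem~\ref{Trid}.}
Each list is generated with its sequences grouped by all but the last item, so the candidates can be enumerated at constant cost each. Step 2 and the at most $n$ candidates take time $O(mn)$.

The event of Lemma~\ref{Ltrue} depends only on the columns of $I$. Fix these columns so that it holds. Then $k=|I|$. By induction on $j$, every sequence of $j$ distinct defective items enters $L_j$, unless the decoder gives up.

We first bound the number of candidates in round $j$. If $(u_1,\ldots,u_{j-1},u,v)$ is a candidate, then all prefixes of $B=(u_1,\ldots,u_{j-1})$ are plausible, and so are $(B,u)$ and $(B,v)$. Reveal the columns of the non-defective items of this sequence in order. For large $n$, Lemma~\ref{Lfalse} shows that a non-defective $u_i$ passes its condition with probability at most $\rho_i=n^{-cD_i+4c\eta}$, and that a non-defective $u$ or $v$ passes with probability at most $\rho_j$. Each position has at most $d$ defective choices and at most $n$ others. So the expected number of candidates is at most
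$$(d+n\rho_j)\prod_{i\le j}(d+n\rho_i)=O\left(n^{E_j+4cd\eta}\right),\qquad E_j=e_j^++\sum_{i\le j}e_i^+,$$
where $e_i=1-cD_i$ and $x^+=\max(x,0)$. The $e_i$ decrease. If none is positive then $E_j=0$. Otherwise let $r\le j$ be the last index with $e_r>0$. Since $r<d$, (\ref{cd}) gives
$$E_j\le e_r+\sum_{i\le r}e_i=r+1-c\big((D_1+\cdots+D_r)+D_r\big)<1.$$
For small enough $\eta$ the expected number of candidates is thus $n^{1-\Omega(1)}$. By Markov's inequality, the decoder gives up with probability $n^{-\Omega(1)}$.

It remains to show that no other set $J$ of size $k$ gives the same answers as $I$. Let $j=|J\cap I|<k$. The columns of $J\setminus I$ are fresh, so $J$ gives these answers with probability $\ell(J\cap I)\le e^{-m(h_{k,j}-\eta)}$. There are at most $2^dn^{k-j}$ such sets. By Lemma~\ref{Lent}(b) and (\ref{cd}), $c\,h_{k,j}>k-j$. For small enough $\eta$ the union bound is $n^{-\Omega(1)}$.\qed

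\subsection{The Number of Tests}
We now evaluate the constant.

\begin{theorem}\label{Tconst}
For every $d\ge2$, $c_d$ is smaller than both $\sigma_d$ and the constant in~(\ref{old}). For $2\le d\le6$ we have $c_d=d/\ln2$. For $d\ge4$,
$$c_d\le\frac d{\ln^22}\cdot\frac1{1+\sqrt{2(1-\ln2)/d}}\le\frac d{\ln^22}-1.63\sqrt d+O(1).$$
\end{theorem}
\begin{proof}
By Lemma~\ref{Lent}(a), $H(p^d)=D_1+\cdots+D_d>dD_1$, and the $j$th denominator in (\ref{cd}) is at least $(j+1)D_1$. So $c_d(p)<1/D_1$ for every $p$, and $c_d<\sigma_d$.

The first term of (\ref{cd}) is always at least $d/\ln2$. Take $p=2^{-1/d}$, so that equality holds. Then $D_1+\cdots+D_j=\ln2-p^jH(p^{d-j})$. The other terms of (\ref{cd}), multiplied by $\ln2$ and rounded, are
\begin{center}
\begin{tabular}{|c|c|c|c|c|c|}\hline
\ $d$\ &\ $j=1$\ &\ $j=2$\ &\ $j=3$\ &\ $j=4$\ &\ $j=5$\ \\\hline\hline
2&1.31&&&&\\\hline
3&2.04&2.41&&&\\\hline
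4&2.76&3.42&3.47&&\\\hline
5&3.49&4.40&4.63&4.50&\\\hline
6&4.21&5.38&5.76&5.78&5.53\\\hline
\end{tabular}
\end{center}
Each is below $d$, so $c_d=d/\ln2$ for $d\le6$.

For general $d$, put $a=\ln2$ and $b=1-\ln2$, so that $\lambda=a/d$. Using $e^x\ge1+x$ in the series (\ref{phi}) gives $\phi_{1/2}(u)\ge a+bu$. By Lemma~\ref{Lent}(a),
$$\frac{(D_1+\cdots+D_j)+D_j}j\ge\frac{a^2}d\left(1+\frac1j+\frac{bj}{2d}\right)\ge\frac{a^2}d\left(1+\sqrt{\frac{2b}d}\right).$$
For $d\ge4$ we have $1+\sqrt{2b/d}\le1/a$, so the stated bound also covers the first term of (\ref{cd}).

Finally, the constant in (\ref{old}) is at least $(1-1/d)(ed-1)\ge e(d-1)-1$, which exceeds $d/\ln^22$ for $d\ge6$. For $d\le5$ the comparison is in the table below.\qed
\end{proof}

The table lists the coefficient of $\ln n$ for each method, rounded to two decimals.
\begin{center}
\begin{tabular}{|c|c|c|c|c|}\hline
\ $d$\ &\ Bound (\ref{old})\ &\ Separate decoding\ &\ $c_d(2^{-1/d})$\ &\ Counting bound\ \\\hline\hline
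2&3.74&3.76&2.89&2.89\\\hline
3&6.41&5.88&4.33&4.33\\\hline
4&9.10&7.97&5.77&5.77\\\hline
5&11.80&10.06&7.21&7.21\\\hline
6&14.51&12.15&8.66&8.66\\\hline
7&17.22&14.23&10.11&10.10\\\hline
10&25.36&20.48&15.44&14.43\\\hline
\end{tabular}
\end{center}

\subsection{$(I,d)$-Separable Matrices}
Under the stronger requirement of~\cite{BDKS}, the decoder attains the exact optimum of the RID model.

\begin{theorem}\label{Tsep}
Fix $d\ge4$ and $c>e(d-1)$, and let $p=e^{-1/(d-1)}$ and $m=\lceil c\ln n\rceil$. With probability $1-n^{-\Omega(1)}$, the RID matrix is $(I,d)$-separable and the decoder of Figure~\ref{Arid} finds $I$ in linear time. For $c<e(d-1)$, no choice of $p$ gives separability with probability tending to $1$ for all $I$.
\end{theorem}
\begin{proof}
Here $\lambda=1/(d-1)\le1/3$ and $p^d=e^{-1-\lambda}\in[0.263,0.368]$. So $d/H(p^d)\le d/0.57\le e(d-1)$. The other terms of (\ref{cd}) are at most $j/((j+1)D_1)\le1/((1+\lambda)D_1)$. By (\ref{phi}), $D_1\ge\lambda p^d(1+p^d/2)$, and therefore
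$$(1+\lambda)D_1\ge1.13\,(1+\lambda)e^{-\lambda}\frac\lambda e\ge1.13\,(1-\lambda^2)\frac\lambda e\ge\frac\lambda e.$$
Hence $c_d(p)\le e(d-1)$ and Theorem~\ref{Trid} applies.

With probability $1-e^{-\Omega(m)}$, each defective item is the only defective in some test. Then any $J\ne I$ with the same answers contains a non-defective item. Suppose $|I|=d$ and $|J|\le d$. Adding defective items to $J$ gives a $d$-set other than $I$ with the same answers, which the proof of Theorem~\ref{Trid} excludes. Suppose $|I|<d$. Then $N\ge(1/e-\eta)m$ with probability $1-e^{-\Omega(m)}$. A given non-defective item avoids all negative tests with probability $p^N\le n^{-1-\Omega(1)}$ if $\eta$ is small, so a union bound excludes $J$ again.

For the last claim we use the following result of~\cite[Section 2]{BHH}. If $|I|=k$ is fixed and $c<ek$, then for large $n$ and any $p$, with probability at least $1/3$ some non-defective item $i$ lies in no negative test. For $k=d-1$, the set $I\cup\{i\}$ violates separability.\qed
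\end{proof}

\section{An Algorithm at the Counting Bound}\label{Sadd}
In this section each test is an RID test on the prefixes of one random length. The decoder can then recover the names of the defective items one symbol at a time.

\begin{theorem}\label{Tadd}
Let $n$ exceed an absolute constant, and let $d$ and $\log(1/\delta)$ be at most $(\log n)^{1/5}$. There is a strongly non-adaptive algorithm that finds any set of at most $d$ defective items with error at most $\delta$, using
$$m=\left\lceil\log{n\choose d}+\log\frac1\delta\right\rceil+1$$
tests. Drawing the tests takes linear time, and decoding takes time $2^{O(d(\log n)^{3/4})}=n^{o(1)}$.
\end{theorem}

\subsection{The Algorithm}
Put $\Lambda=\log n$, $T=\lceil\Lambda^{1/4}\rceil$, $q=\lceil n^{1/T}\rceil$ and $p=2^{-1/d}$. For large $n$ we have $n\le q^T\le2n$. Together with $m\ge d\log(n/d)$, this gives
\begin{equation}\label{par}
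\log q=\Theta(\Lambda^{3/4}),\qquad \frac m{dT}\ge\log q-1,\qquad m=O(d\Lambda).
\end{equation}
Identify the items with the first $n$ strings of $[q]^T$. For a set of strings $P$, let $P_s$ be its set of prefixes of length $s$. Let $a_s=|I_s|$.

The algorithm is in Figure~\ref{Aadd}. Level $1$ gets no tests and level $T$ gets a double share. As a result, a wrong name that branches off a correct prefix faces more tests than its free symbols can account for.

\begin{figure}[h!]
\begin{center}
\fbox{\begin{minipage}{0.9\textwidth}
\underline{{\bf Prefix Group Test}}
\begin{enumerate}
\item For each test independently, pick a {\it level} $t\in\{2,\ldots,T\}$ with probability $w_t$, where $w_T=2/T$ and $w_t=1/T$ otherwise. Mark each string of $[q]^t$ independently with probability $1-p$. Test the items that have a marked prefix.
\item For each $t$, estimate $a_t$ by the $a\in\{0,\ldots,d\}$ with $p^a$ closest to the fraction of negative answers at level $t$.
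\item For $t=2,\ldots,T$, compute the list $L_t$ of all $P\subseteq[q]^t$ such that, for every $2\le s\le t$, we have $|P_s|=a_s$ and the positive tests of level $s$ are exactly those that mark a string of $P_s$. Give up if $|L_t|>q^{4d}$.
\item Output a member of $L_T$ that consists of items.
\end{enumerate}
\end{minipage}}
\end{center}
\caption{A strongly non-adaptive algorithm with tests on prefixes.}\label{Aadd}
\end{figure}

We compute $L_2$ by trying at most $q^{2d}$ sets. If $P\in L_t$ and $t>2$, then $P_{t-1}\in L_{t-1}$. So we compute $L_t$ by trying at most $(dq)^d$ extensions of each member of $L_{t-1}$. The decoding time is $q^{O(d)}$, as claimed.

\subsection{The Analysis}
Call $P\subseteq[q]^t$ {\it admissible} if $|P_s|=a_s$ for all $2\le s\le t$. Its {\it type} is the sequence $K=(K_2,\ldots,K_t)$ with $K_s=P_s\cap I_s$. Put
$$j_s=a_s-|K_s|=|P_s\setminus I_s|,\qquad f(K)=2j_2+j_3+\cdots+j_t.$$

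\begin{lemma}\label{Ltype}
We have $j_2\le j_3\le\cdots\le j_t$. There are at most $T^d$ types of length $t$, and at most $d^{dT}q^{f(K)}$ admissible sets of type $K$. Moreover, $T^dd^{dT}=q^{o(1)}$.
\end{lemma}
\begin{proof}
Each string of $P_s\setminus I_s$ with $s<t$ has an extension in $P_{s+1}\setminus I_{s+1}$, so $j_s\le j_{s+1}$. For $x\in I$, the levels $s$ at which the prefix of $x$ lies in $P_s$ form an initial segment of $2,\ldots,t$. The lengths of these at most $d$ segments determine $K$.

Given $K$, the set $P_2$ has at most $q^{2j_2}$ choices. For $s>2$, each string of $P_s\setminus I_s$ is specified by a parent in $P_{s-1}$ and one symbol, which gives at most $(dq)^{j_s}$ choices. Finally, $\log(T^dd^{dT})=O(\Lambda^{0.45}\log\Lambda)=o(\log q)$.\qed
\end{proof}

In the next two lemmas, the lists are defined with the true values $a_s$.

\begin{lemma}\label{Llist}
With probability $1-2^{-\Omega(\Lambda^{1/4})}$, all estimates in step 2 are correct and $|L_t|\le q^{4d}$ for all $t$.
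\end{lemma}
\begin{proof}
Let $m_s$ be the number of tests of level $s$. By (\ref{par}) its mean is at least $d(\log q-1)$. By the Chernoff bound,
$$m_s\ge(1-1/T)\,d\log q\quad\mbox{for all }s,$$
except with probability $Te^{-\Omega(d\log q/T^2)}=2^{-\Omega(\Lambda^{1/4})}$. Fix the levels of the tests so that this holds.

A test of level $s$ is negative with probability $p^{a_s}$, and the numbers $p^0,\ldots,p^d$ are $\Omega(1/d)$ apart. By Hoeffding's inequality, some estimate is wrong with probability at most $2Te^{-\Omega(\log q/d)}$.

Let $P\subseteq[q]^t$ be admissible. The sets $P_s$ and $I_s$ give the same answer on a test of level $s$ with probability $1-2p^{a_s}(1-p^{j_s})$. This is at most $p^{j_s}$, because $p^{a_s}\ge1/2$. Since $\sum_sj_s\le dT$,
$$\Pr[P\in L_t]\le\prod_sp^{j_sm_s}\le q^{-(1-1/T)\sum_sj_s}\le q^{d-\sum_sj_s}\le q^{2d-f(K)}.$$
By Lemma~\ref{Ltype}, $\E|L_t|\le q^{2d+o(1)}\le q^{3d}$. Markov's inequality shows that some list is too long with probability at most $T/q$.\qed
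\end{proof}

\begin{lemma}\label{Luniq}
The probability that $L_T$ contains a set of items other than $I$ is at most ${n\choose d}2^{-m}+2^{-\Omega(\Lambda^{1/4})}$.
\end{lemma}
\begin{proof}
Reveal the levels of the tests and the marks on the prefixes of defective items. This determines the answers. An admissible $J\ne I$ of type $K$ now lies in $L_T$ with a probability $\ell(K)$ that is a product over the tests. A test of level $t$ contributes $1$ if it marks a string of $K_t$. Otherwise it contributes $p^{j_t}$ if it is negative and $1-p^{j_t}$ if it is positive.

If $j_t=d$ for all $t$, then every $K_t$ is empty and every factor is $1/2$. So $\ell(K)=2^{-m}$, and these sets contribute at most ${n\choose d}2^{-m}$ in total.

Now fix any other type $K$, and write $f=f(K)\le dT$. Since $J\ne I$, we have $j_T\ge1$. As a function of the revealed data, $-\log\ell(K)$ is a sum of $m$ independent copies of a variable $X\ge0$ with
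$$\E[X]=\sum_tw_t\frac{p^{a_t-j_t}H(p^{j_t})}{\ln2}\ge\sum_tw_t\frac{h_{d,d-j_t}}{\ln2},\qquad\E[X^2]\le3.$$
The second bound holds because $z\log^2z\le1.13$ on $[0,1]$.

Let $g$ be the number of levels with $0<j_t<d$. For $j\in\{0,d\}$ we have $d\,h_{d,d-j}=j\ln2$. So Lemma~\ref{Lent}(c) gives
$$dT\,\E[X]\ge j_2+\cdots+j_{T-1}+2j_T+\frac g5=f+(j_T-j_2)+\frac g5.$$
If $j_T<d$ then $g\ge1$. If $j_T=d$ then $j_2<d$, since the $j_t$ are non-decreasing and not all equal to $d$. In both cases $dT\,\E[X]\ge f+1/5$. By (\ref{par}) and $dT=o(\log q)$, for large $n$,
$$m\,\E[X]\ge\left(f+\frac15\right)(\log q-1)\ge\left(f+\frac3{20}\right)\log q.$$

Apply Lemma~\ref{Ltail} of the Appendix with $\Delta=(\log q)/20$. It shows that $\ell(K)\le q^{-f-1/10}$, except with probability $e^{-\Omega(\log^2q/m)}=e^{-\Omega(\Lambda^{0.3})}$. There are at most $T^d=2^{O(\Lambda^{0.2}\log\Lambda)}$ types, so the bound holds for all of them with probability $1-e^{-\Omega(\Lambda^{0.3})}$. On this event, by Lemma~\ref{Ltype}, the sets of these types contribute at most $q^{-1/10+o(1)}$.\qed
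\end{proof}

\noindent{\bf Proof of Theorem~\ref{Tadd}.}
If the estimates are correct and the decoder does not give up, then $I\in L_T$. By Lemmas~\ref{Llist} and~\ref{Luniq}, the error is at most ${n\choose d}2^{-m}+2^{-\Omega(\Lambda^{1/4})}$. The first term is at most $\delta/2$ by the choice of $m$. So is the second for large $n$, because $\log(1/\delta)\le\Lambda^{1/5}$.\qed

\section{An Algorithm for Larger $d$}\label{Sall}
The decoder of Section~\ref{Sadd} lists sets of prefixes, which takes time exponential in~$d$. In this section every test marks prefixes of all lengths, and each prefix is judged by itself.

\begin{theorem}\label{Tall}
For every $0<\epsilon<1$ there is a constant $C$ with the following property. Let $n\ge2$, $d\ge1$, $0<\delta\le1/2$ and $W=(d\log n)/\delta$. There is a strongly non-adaptive algorithm that finds any set of at most $d$ defective items with error at most $\delta$, using
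$$m\le(1+\epsilon)\,d\log n+Cd\log W$$
tests and decoding time at most $\min\{Cmn,\,W^C\}$.
\end{theorem}
\begin{proof}
Implicit constants here may depend on $\epsilon$. Let $\eta=\epsilon/10$ and $\phi=\phi_{1/2}$. By Lemma~\ref{Lent}(a), the integral of $\phi$ over $[0,\ln2)$ is $H(1/2)=\ln2$. Choose $\Gamma\ge1$ so that $\bar\phi=\min(\phi,\Gamma)$ has integral at least $(1-\eta)\ln2$. Put
$$S_0=\left\lceil\frac\Gamma\eta+\ln n\right\rceil,\quad B=\frac8{\eta^2}\ln\frac{3dS_0}\delta,\quad S=\left\lceil\max\left\{\frac\Gamma\eta,\frac{\ln n}{(1-5\eta)B}\right\}\right\rceil\le S_0.$$
Let $\theta=(\ln2)/S\le\eta$, $u_s=(s-1)\theta$ and $m=\lceil dB/\theta\rceil$. Since $B=O(\log W)$, the number of tests is as claimed.

Take a tree of depth $S$ in which each node of depth $s-1$ has
$$q_s=\left\lceil\exp\left((1-\eta)^3B\bar\phi(u_s)\right)\right\rceil\ge2$$
children. As $\bar\phi$ is non-decreasing and at most $\Gamma$,
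$$\theta\sum_{s=1}^S\bar\phi(u_s)\ge(1-\eta)\ln2-\Gamma\theta\ge(1-2\eta)\ln2.$$
Hence $\sum_s\ln q_s\ge(1-5\eta)BS\ge\ln n$, and the tree has at least $n$ leaves. Put the items at the first $n$ leaves and delete the nodes with no item below them. At most $2n+S$ non-root nodes remain. Each test marks every non-root node independently with probability $1-e^{-\theta/d}$, and contains the items at or below marked nodes.

The decoder starts with $V_0=\{\mbox{root}\}$. In round $s$, call a test {\it free} if it marks no node of $V_1\cup\cdots\cup V_{s-1}$. A child $v$ of a node of $V_{s-1}$ enters $V_s$ if at least
$$\tau_s=(1-\eta)^2Be^{-u_s}$$
free tests mark $v$ and all of them are positive. The decoder gives up if $|V_s|>d$, and otherwise outputs $V_S$. It examines at most $\min\{2n+S,\,dS\max_sq_s\}$ nodes, each in time $O(m)$. Since $q_s\le2e^{\Gamma B}=W^{O(1)}$, the time is as claimed.

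Let $I_s$ be the set of nodes of depth $s$ with a defective item at or below them, so $|I_s|\le d$. It suffices to bound the probability that round $s$ errs when it is run with $V_r=I_r$ for all $1\le r<s$.

Let $v\in I_s$. Every test that marks $v$ is positive. The number of free tests that mark $v$ is binomial, with mean at least
$$m(1-e^{-\theta/d})e^{-u_s}\ge(1-\eta)Be^{-u_s}\ge B/4.$$
By the Chernoff bound, $v$ is rejected with probability at most $e^{-\eta^2B/8}$.

Now let $v\notin I_s$, and reveal the marks on $v$ and on $I_1\cup\cdots\cup I_{s-1}$. A free test is positive only if it marks one of the at most $d(S-s+1)$ nodes of $I_s\cup\cdots\cup I_S$. This has probability at most $1-e^{-\theta(S-s+1)}=1-e^{u_s}/2$, independently for each test. So $v$ is accepted with probability at most
$$(1-e^{u_s}/2)^{\tau_s}=\exp\left(-(1-\eta)^2B\phi(u_s)\right).$$
At most $dq_s$ such nodes are examined, and $\phi\ge\ln2$. One of them is accepted with probability at most $2d\exp(-\eta(1-\eta)^2B\ln2)\le2de^{-\eta^2B/8}$.

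Summing over the rounds, the error is at most $3dSe^{-\eta^2B/8}\le\delta$.\qed
\end{proof}

When $d/\delta=n^{o(1)}$, the number of tests is within a factor $1+\epsilon+o(1)$ of (\ref{count}), and the decoding time is $n^{o(1)}$.

\section{Open Problems}\label{Sopen}
We end with three questions.
\begin{enumerate}
\item What is the best constant for linear time decoding in the RID model when $d\ge7$? We do not know whether the saving over $d/\ln^22$ can exceed order $\sqrt d$. For $d=n^\theta$, low-degree lower bounds for a related detection problem~\cite{CGHWZ} suggest that the leading constant is hard to improve.
\item How large can $d$ be if the number of tests must stay within an additive constant of the counting bound and decoding must take linear time?
\item Can a strongly non-adaptive algorithm give $(I,d)$-separable matrices with a constant below the RID optimum $e(d-1)$ of Theorem~\ref{Tsep}?
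\end{enumerate}

\section*{Appendix}
\noindent{\bf Proof of Lemma~\ref{Lent}.}
Since $H(y)-yH'(y)=-\ln(1-y)$, we have
\begin{equation}\label{der}
\frac{d}{du}\left(e^{-u}H(ze^u)\right)=-\phi_z(u).
\end{equation}

(a) For $z=p^k$ and $u=j\lambda$, the function in parentheses equals $h_{k,j}$. Integrating (\ref{der}) gives the formula for $D_{k,j}$. The series (\ref{phi}) is strictly increasing in both $u$ and $z$, which gives the two monotonicity claims.

(b) We have $h_{k,k}=0$. So $h_{k,j}$ is the sum of the $k-j$ largest of the numbers $D_{k,1},\ldots,D_{k,k}$, whose total is $H(p^k)$. Hence $h_{k,j}\ge(k-j)H(p^k)/k$. By (a), with $u=k\lambda x$,
$$\frac{H(p^k)}k=\lambda\int_0^1p^{kx}\ln\frac1{1-p^{k(1-x)}}\,dx.$$
Both factors of the integrand decrease with $k$, so $H(p^k)/k\ge H(p^d)/d$.

(c) Let $\psi(x)=2^{x-1}H(2^{-x})/\ln2$, so that $h_{d,d-j}=\psi(j/d)\ln2$. By (\ref{der}), $\psi'(x)=\phi_{1/2}((1-x)\ln2)$, which decreases on $(0,1]$. So $\psi$ is concave. We have $\psi(0)=0$, $\psi(1)=1$ and $\psi(1/2)=0.616\ldots>0.6$. Therefore $\psi(x)-x\ge\min(x,1-x)/5$. At $x=j/d$ the right side is at least $1/(5d)$.\qed

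\medskip
The last lemma is a standard lower tail bound.

\begin{lemma}\label{Ltail}
Let $X_1,\ldots,X_m\ge0$ be independent, each with mean $\mu$ and second moment at most $3$. For $\Delta>0$,
$$\Pr\left[\sum_iX_i\le m\mu-\Delta\right]\le e^{-\Delta^2/(6m)}.$$
\end{lemma}
\begin{proof}
Since $e^{-x}\le1-x+x^2/2$ for $x\ge0$, we have $\E[e^{-sX_i}]\le e^{-s\mu+3s^2/2}$ for $s>0$. By Markov's inequality, the probability is at most $e^{-s\Delta+3ms^2/2}$. Take $s=\Delta/(3m)$.\qed
\end{proof}

\end{document}
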